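# Optimal e-variables under constraints without least favorable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha and Ramdas showed that, given a least favorable pair, several constrained growth-optimal e-variables are post-processings of the unconstrained one. We determine what happens without such a pair. Under $\varepsilon$-local differential privacy, we solve the problem for arbitrary nulls and alternatives. Every private e-variable is dominated by one that applies dithered quantization and randomized response to an ordinary e-variable, and the optimal growth rate obeys an exact duality formula. Given the dither, $O(e^{\varepsilon/3})$ messages always suffice, and this order is sharp. We then find the price of post-processing the unconstrained optimum under any information constraint. If the alternative is simple and the constrained optimum is $G$, post-processing retains order $G^2$ for small $G$ and $G-\log G-O(1)$ for large $G$. Both bounds are sharp. For composite alternatives it can lose almost everything.

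## 1 Introduction

An e-variable for a null hypothesis $\mathcal P_0$ is a statistic $E\ge0$ with $\mathbb E_P[E]\le1$ for all $P\in\mathcal P_0$. Its growth rate against an alternative $\mathcal P_1$ is $\inf_{Q\in\mathcal P_1}\mathbb E_Q[\log E]$, and a maximizer is called GROW (Grünwald et al., 2024).

Privacy or limited communication can make the GROW e-variable unavailable. Saha and Ramdas (2026) proposed to *optimize, then constrain*, that is, to transform the unconstrained optimum until it meets the requirement. They showed this to be optimal for several constraints when a least favorable distribution (LFD) pair exists, and asked how far the principle extends. Many basic problems, such as testing a bounded mean, have no LFD pair.

*What is the optimal constrained e-variable when nothing is assumed about the hypotheses?* Our answer has two parts. *Under local privacy, one explicit family of transformations always suffices, but it may have to be applied to an e-variable other than the unconstrained optimum. For simple alternatives, insisting on the unconstrained optimum has a sharp worst-case price over all information constraints.*

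### 1.1 Background and related work

The classes $\mathcal P_0,\mathcal P_1$ are nonempty sets of distributions on a measurable space $\mathcal X$. We write $Pf=\int f\,dP$. A pair $(P^*,Q^*)\in\mathcal P_0\times\mathcal P_1$ with likelihood ratio $L^*$ is an *LFD pair* if
$$P(L^*>t)\le P^*(L^*>t),\qquad Q(L^*>t)\ge Q^*(L^*>t)$$
for all $t$, $P\in\mathcal P_0$ and $Q\in\mathcal P_1$ (Huber and Strassen, 1973). In that case $L^*$ is GROW (Saha and Ramdas, 2025).

The unconstrained theory no longer needs this assumption. For any null and any simple alternative $Q$, Larsson et al. (2025) construct the *numeraire*, a $Q$-a.s. positive, log-optimal e-variable $E^*$ such that
$$\mathbb E_Q[E/E^*]\le1\quad\text{for every e-variable }E.\tag{1}$$
Ram et al. (2026) prove strong duality for bounded e-variables and arbitrary classes. We borrow their use of finitely additive probabilities.

Under local privacy, Kairouz et al. (2016) and Pensia et al. (2023) studied optimal mechanisms for two simple hypotheses on a finite alphabet. Ghazi et al. (2026) settled that case: it is optimal to apply randomized response to intervals of the likelihood ratio. They list composite hypotheses and interactive protocols as open. Saha and Ramdas (2026) treat composite hypotheses with an LFD pair and binary outputs. Ravi (2026) studies several simple hypotheses, and Jacobsen et al. (2026) study central privacy.

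### 1.2 Our contribution

1. **Local privacy for arbitrary hypotheses.** Theorem 2.1 gives a complete class of private e-variables. Theorem 2.2 gives the exact GROW value, and an optimizer whenever either class is dominated.
2. **Communication.** Given a shared dither, $\Theta(e^{\varepsilon/3})$ messages are sufficient, and in the worst case necessary, for exact optimality. The bounds of Kairouz et al. and Ghazi et al. grow with the input alphabet.
3. **Bounded means and interaction.** Theorem 2.4 computes the optimal rate for a bounded mean at high privacy, where finitely many output values may never be optimal. Theorem 2.5 shows that interaction does not help for convex dominated classes.
4. **All information constraints.** Theorems 3.1 and 3.2 determine the worst-case loss of optimize-then-constrain.

**Outline.** Section 2 treats local privacy and Section 3 treats general information constraints. Section 4 discusses limitations and Section 5 concludes. Proofs are in the appendices.

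## 2 Local differential privacy constraint

A *mechanism* is a Markov kernel $K=(K_x)$ from $\mathcal X$ to $[0,\infty]$, with output $E$. Any message sent along the way is absorbed into $K$. We write $KP$ for the output law when $X\sim P$, and set $\mathbb E\log E=-\infty$ if its negative part is infinite.

Fix $\varepsilon>0$ and put $A=e^\varepsilon$. The mechanism is *$\varepsilon$-locally differentially private* ($\varepsilon$-LDP) if $K_x\le AK_{x'}$ for all $x,x'$. Let $G_\varepsilon$ be the supremum of the growth rate over $\varepsilon$-LDP e-variables.

Recall that $k$-ary *randomized response* reports the true label with probability $A/(A+k-1)$ and each other label with probability $1/(A+k-1)$.

### 2.1 A complete class of private e-variables

Let $r\ge1$ be real, and let $v:(0,r)\to[0,\infty)$ be nondecreasing and integrable. For $s\in[0,r-1]$, let $Z_s$ have density
$$\frac{1+(A-1)\mathbf 1\{s\le z<s+1\}}{A+r-1},\qquad 0<z<r.\tag{2}$$
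The function $w(s)=\mathbb E\,v(Z_s)$ is continuous and nondecreasing. For $t$ in its range, define
$$R_{r,v}(t)=v(Z_{s(t)}),\qquad s(t)=\min\{s:w(s)=t\}.$$
This randomization is $\varepsilon$-LDP and has mean $t$. It therefore turns ordinary e-variables into private ones.

It can be implemented as *dithered randomized response*. For $u\in(0,1)$, the interval $(0,r)$ contains $k(u)=\lceil r-u\rceil$ of the points $u,u+1,\dots$. Exactly one of them lies in $[s,s+1)$. So the following steps generate $v(Z_s)$:

1. Draw a public dither $U$ with density $(A+k(u)-1)/(A+r-1)$ on $(0,1)$.
2. Quantize $s$ to the label $\lceil s-U\rceil\in\{0,\dots,k(U)-1\}$.
3. Send the label through $k(U)$-ary randomized response. If $j$ is received, output $v(U+j)$.

The density (2) is the square wave of Li et al. (2020), also found in the piecewise mechanism of Wang et al. (2019). Park et al. (2026) prove a binary dithered mechanism minimax for unbiased mean estimation at high privacy. The decomposition above is a continuous counterpart of the peeling step of Ghazi et al. (2026).

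**Theorem 2.1.** *Let $E$ be any $\varepsilon$-LDP e-variable, and let $T(x)=\mathbb E[E\mid X=x]$. Then $T$ is an ordinary e-variable, and there are $r,v$, depending only on the mechanism, such that*
$$\mathbb E\,\varphi\big(R_{r,v}(T(x))\big)\le\mathbb E[\varphi(E)\mid X=x]$$
*for every $x$ and every convex $\varphi:\mathbb R\to\mathbb R$. In particular, $R_{r,v}(T)$ has at least the expected logarithm of $E$ under every distribution of $X$.*

### 2.2 Arbitrary nulls and alternatives

Let $P,Q$ be finitely additive probabilities. For a measurable partition $\pi=(B_1,\dots,B_k)$, with empty cells allowed, put
$$\alpha_j=1+(A-1)P(B_j),\qquad \beta_j=1+(A-1)Q(B_j),$$
$$d_\pi(Q\|P)=\frac1{A+k-1}\sum_{j=1}^k\beta_j\log\frac{\beta_j}{\alpha_j},\qquad D_\varepsilon(Q\|P)=\sup_\pi d_\pi(Q\|P).\tag{3}$$
Let $\overline{\mathcal P}_i$ be the closed convex hull of $\mathcal P_i$ among finitely additive probabilities, in the weak-* topology induced by bounded measurable functions. It is compact by the Banach–Alaoglu theorem. A class is *dominated* if its members have densities with respect to one $\sigma$-finite measure.

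**Theorem 2.2.** *There are integers $2\le k_\varepsilon\le Ce^{\varepsilon/3}$, with $C$ universal and $k_\varepsilon=2$ for $\varepsilon\le\frac12\log3$, such that the following hold.*

*(i) For all $\mathcal X,\mathcal P_0,\mathcal P_1$,*
$$G_\varepsilon=\min_{P\in\overline{\mathcal P}_0,\ Q\in\overline{\mathcal P}_1}D_\varepsilon(Q\|P).$$
*Partitions with at most $k_\varepsilon$ cells suffice in (3). E-variables $R_{r,v}(T)$ with $r\le k_\varepsilon$ suffice in the definition of $G_\varepsilon$.*

*(ii) If either class is dominated, $G_\varepsilon$ is attained by such an e-variable, with values in $[e^{-\varepsilon},e^\varepsilon]$. If both are dominated, $G_\varepsilon$ is also the infimum of $D_\varepsilon$ over their ordinary convex hulls.*

*(iii) For one fixed pair of simple hypotheses and every $\varepsilon$, each optimal mechanism needs at least $e^{\varepsilon/3}/9$ messages, even with public randomness.*

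In particular, a log-optimal private e-variable exists for every null and every simple alternative. Bhowmick et al. (2018) used the scale $e^{\varepsilon/3}$ to privatize a bounded scalar. Here it bounds the size of an exact optimizer, uniformly over all testing problems.

With an LFD pair, the dither can be dropped.

**Corollary 2.3.** *If $(P^*,Q^*)$ is an LFD pair, then $G_\varepsilon=D_\varepsilon(Q^*\|P^*)$. This value is attained by randomized response on at most $k_\varepsilon$ intervals of $L^*$.*

### 2.3 Testing a bounded mean

Let $\mathcal X=[0,1]$, $\mathcal P_0=\{P:\mathbb E_PX\le m\}$ and $\mathcal P_1=\{Q\}$, where $0<m<\mathbb E_QX$. Saha and Ramdas (2026) use this null to illustrate the absence of an LFD pair. Waudby-Smith et al. (2023) test it privately by rounding to a fixed grid and applying randomized response.

Let $d(q,p)$ be $d_\pi$ for two cells with $Q(B_1)=q$ and $P(B_1)=p$. For $c\ge0$, put
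$$p_c(q)=\min\{p\in[0,1]:d(q,p)\le c\}.$$

**Theorem 2.4.** *For $\varepsilon\le\frac12\log3$, the value $G_\varepsilon$ is the unique $c$ satisfying*
$$\int_0^1p_c\big(Q(X>t)\big)\,dt=m.\tag{4}$$
*If $Q$ has no atoms, no mechanism with finitely many output values is optimal.*

Thus one private bit and a shared dither achieve a rate that no fixed finite alphabet achieves alone. By Corollary 2.3, this cannot happen for simple hypotheses.

### 2.4 Extension to interactive protocols

Suppose $n$ users hold i.i.d. observations. We allow any protocol whose transcript $\tau$ has a density of the form $\prod_iq_i(\tau,x_i)$, with jointly measurable factors satisfying $q_i(\tau,x)\le Aq_i(\tau,x')$. This covers fully interactive $\varepsilon$-LDP protocols, in which users may speak repeatedly. Joseph et al. (2019) showed that, at high privacy, such interaction saves at most a constant factor in testing convex hypotheses. For the growth rate there is no saving at any $\varepsilon$ or $n$.

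**Theorem 2.5.** *Suppose both classes are convex and dominated, or an LFD pair exists, or the setting is that of Theorem 2.4. Then the best growth rate of an e-variable computed from such a transcript is $nG_\varepsilon$. The product of $n$ optimal one-observation e-variables attains it.*

## 3 General information constraints

An *information constraint* is a nonempty set $\mathcal C$ of mechanisms closed under two operations: preprocessing the input by a Markov kernel on $\mathcal X$, and applying a measurable function to the output. Examples are pure, approximate and Rényi local privacy, having at most $k$ output values, and communicating through a given noisy channel. Intersections of these also qualify.

Let $G$ be the supremum of the growth rate over e-variables in $\mathcal C$. Let $G^{\rm post}$ be the same supremum when $K_x$ may depend on $x$ only through the unconstrained GROW e-variable. Thus $G^{\rm post}$ is the best that optimize-then-constrain can do.

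The counterexample of Saha and Ramdas (2026) rules out a particular clipping formula. Its better competitor is still a function of the numeraire, so it leaves open whether post-processing itself loses anything.

**Theorem 3.1.** *Let $\mathcal C$ be any information constraint, with $G<\infty$.*

*(i) If an LFD pair exists, then $G^{\rm post}=G$.*

*(ii) For an arbitrary null and a simple alternative,*
$$G^{\rm post}\ge\max\big\{c\min(G,1)^2,\ \ G-\log(1+G)-3\big\},$$
*where $c>0$ is universal.*

Part (i) follows the stochastic ordering approach of Veeravalli et al. (1994) and Saha and Ramdas (2026). Part (ii) uses only (1). It is sharp in each regime, and it needs a simple alternative.

**Theorem 3.2.** *There are problems on finite sample spaces with the following properties.*

*(i) Under $\varepsilon$-LDP with $\varepsilon$ fixed, the alternative is simple, $0<G\to0$, and $G^{\rm post}=O(G^2)$.*

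*(ii) Under two-level quantization, the alternative is simple, $G\to\infty$, and $G^{\rm post}\le G-\log G+O(1)$.*

*(iii) Under $\varepsilon$-LDP with $\varepsilon$ fixed, the null is simple, the alternative has two members, $G$ stays bounded away from zero, and $G^{\rm post}\to0$.*

## 4 Discussion

**Other utilities.** Theorem 2.1 is a comparison in convex order. The same replacement therefore improves every continuous concave utility at once. The bound on $k_\varepsilon$ is proved only for the logarithm.

**Limitations.** If neither class is dominated, we identify $G_\varepsilon$ but do not claim that it is attained. Boundedness and moment restrictions are not closed under arbitrary output maps, so Section 3 does not cover them.

## 5 Conclusion

Locally private growth-optimal testing does not require a least favorable pair. It reduces to choosing one ordinary e-variable and passing it through dithered randomized response. An LFD pair guarantees that this e-variable can be built from the unconstrained optimum. Without one, that shortcut can square a small growth rate against a simple alternative, and has no guarantee against a composite one.

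## Appendix A. Omitted proofs

For a mechanism $K$, write
$$a(x)=\mathbb E[E\mid X=x],\qquad b(x)=\mathbb E[\log E\mid X=x].$$
The total mass of a measure $\mu$ is $|\mu|$.

### A.1 Omitted proofs from Section 2

The first lemma uses a sign-change argument of the kind in Karlin and Novikoff (1963).

**Lemma A.1.** *Let $\mu$ be a measure on $[0,\infty)$ with finite first moment and mass $r/(A+r-1)$, where $r\ge1$. Let $v$ be a nondecreasing map carrying $dz/(A+r-1)$ on $(0,r)$ to $\mu$. Let $\kappa$ be a probability with $\mu\le\kappa\le A\mu$ and mean $t$. Then $R_{r,v}(t)$ is defined, its law lies between $\mu$ and $A\mu$, and $\mathbb E\varphi(R_{r,v}(t))\le\kappa\varphi$ for all convex $\varphi$.*

*Proof.* The measure $\kappa$ is the image under $v$ of a density $(1+(A-1)h)/(A+r-1)$, where $0\le h\le1$ and $\int h=1$. Since $v$ is nondecreasing, $\int vh$ lies between $\int_0^1v$ and $\int_{r-1}^rv$. So $t$ is in the range of $w$. With $s=s(t)$ and $I=[s,s+1)$,
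$$\int(h-\mathbf 1_I)=\int v\,(h-\mathbf 1_I)=0.\tag{5}$$
The bounds on the law follow from (2). If $r=1$, then $h=1$ a.e. and the two laws agree. Assume $r>1$.

Suppose $0<s<r-1$. Let $\ell$ be the affine function agreeing with $\varphi$ at $v(s)$ and $v(s+1)$, or a supporting line if these points coincide. Both $(\varphi-\ell)\circ v$ and $h-\mathbf 1_I$ are nonpositive on $I$ and nonnegative elsewhere. Integrating their product and using (5) gives $\int\varphi(v)(h-\mathbf 1_I)\ge0$, as required.

If $s=0$, put $y=v(1)$. If $s=r-1$, put $y=v(r-1)$. In both cases $(v-y)(h-\mathbf 1_I)$ has constant sign and integral zero. Hence $h=\mathbf 1_I$ a.e. on $\{v\ne y\}$, and the two laws agree. ∎

**Proof of Theorem 2.1.** The tower property shows that $T$ is an e-variable. In particular $T(x_0)\le1$ for some $x_0$, so $T\le A$.

Let $\mu$ be the greatest lower bound of $\{K_x\}$ in the lattice of finite measures. Each $K_x/A$ is a lower bound, so $\mu\le K_x\le A\mu$ and $1/A\le|\mu|\le1$. If $|\mu|<1$, apply Lemma A.1 to each $K_x$. If $|\mu|=1$, every $K_x$ equals $\mu$. Then take $r=1$ and let $v$ be the quantile function of $\mu$.

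The statement about logarithms follows because $-\log$ is an increasing limit of finite convex functions. ∎

**Lemma A.2.** *There are integers $k_\varepsilon$ as in Theorem 2.2 such that, for all $P,Q,\pi$, some partition $\pi'$ with at most $k_\varepsilon$ cells has $d_{\pi'}\ge d_\pi$.*

*Proof.* Merge pairs of cells for as long as this does not decrease $d_\pi$. Suppose $k\ge2$ cells remain. Every further merge strictly decreases the value $D=d_\pi$, so $D>0$. Put
$$N=A+k-1,\qquad y_j=\beta_j/\alpha_j,\qquad\psi(y)=y-1-\log y,$$
$$h_j=\max_{y>0}\{\beta_j\log y-\alpha_j(y-1)\}=\beta_j\psi(1/y_j).$$
Then $\sum\alpha_j=\sum\beta_j=N$ and $\sum h_j=ND$.

**Step 1: the ratios $y_j$ are separated.** Merging cells $i$ and $j$ gives weights $\alpha_i+\alpha_j-1$ and $\beta_i+\beta_j-1$, and lowers $N$ by one. Using $y=y_j$ for the merged cell shows that the new sum of the $h$'s is at least
$$ND-\beta_i\psi(y_j/y_i)+\psi(y_j).$$
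That sum is less than $(N-1)D$. Therefore
$$\beta_i\psi(y_j/y_i)>D+\psi(y_j)\qquad(i\ne j).\tag{6}$$
In particular, the $y_j$ are distinct.

Split the cells into two groups, $\{y_i\ge1\}$ and $\{y_i<1\}$. Put $t_i=|\log y_i|\le\varepsilon$ and $m_i=\max(\alpha_i,\beta_i)\ge1$. For $t_j<t_i$ in the same group, we claim
$$m_i(t_i-t_j)^2\ge2D+t_j^2+t_j^3/3.\tag{7}$$
In the first group, this follows from (6) using $\psi(e^{-t})\le t^2/2$ and $\psi(e^t)\ge t^2/2+t^3/6$. In the second, divide (6) by $y_j$ and use $\psi(e^t)\le e^tt^2/2$ and $e^t\psi(e^{-t})\ge t^2/2+t^3/6$.

The ratio $h_i/m_i$ equals $t_i-1+e^{-t_i}$ in the first group and $1-(1+t_i)e^{-t_i}$ in the second. Both are at least $\min(t_i,1)^2/4$. Within each group, therefore,
$$\sum m_i\le N,\qquad\sum m_i\min(t_i,1)^2\le4ND.\tag{8}$$

**Step 2: counting.** Fix a group. Suppose an interval of length $l$ contains $n+1$ of its points $t_i$, and the right side of (7) is at least $F$ there. Hölder's inequality, applied to the $n$ consecutive gaps, gives
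$$n^3F\le l^2\sum m_i,$$
where the sum is over the points in the interval. With $\sigma=\min(\sqrt D,1)$, this and (8) yield:

- $n^3\le N$ on $[0,\sigma)$;
- $n^3\le4^{1-p}N$ on $[2^p\sigma,2^{p+1}\sigma)$, for integers $p\ge0$ with $2^p\sigma<1$;
- $n^3\le3N/(2^p\sigma)$ on $[2^p\sigma,2^{p+1}\sigma)$, when $2^p\sigma\ge1$.

The resulting bounds on $n$ sum to $O(N^{1/3})$.

It remains to count the occupied intervals. If $4ND<1$, then (8) gives $t_i\le2\sqrt N\sigma$. Otherwise $\sigma\ge1/(2\sqrt N)$, and $t_i\le\varepsilon\le N\le2N^{3/2}\sigma$. So $O(\log N)$ intervals are occupied. Altogether $k=O((A+k)^{1/3})$, which implies $k=O(A^{1/3})$.

**Step 3: small $\varepsilon$.** Let $V=\sum(\beta_j-\alpha_j)^+=\sum(\alpha_j-\beta_j)^+$. Since $\alpha_j,\beta_j\ge1$, Taylor's theorem gives $h_j\le(\beta_j-\alpha_j)^2/2$. So $D\le V^2/(A+2)$ if $k\ge3$. Merging each group into a single cell gives a value of at least $2V^2/(A+1)^2$, by Pinsker's inequality. This is at least $V^2/(A+2)$ when $A^2\le3$. ∎

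**Proof of Theorem 2.2.** If $a$ and $b$ are finite at one point, privacy makes them bounded. For such mechanisms, define
$$\Lambda(K;P,Q)=Qb-Pa+1,\qquad\Phi(K)=\inf_{P\in\mathcal P_0,\,Q\in\mathcal P_1}\Lambda(K;P,Q).$$
The infimum is unchanged over the closed convex hulls. All other private e-variables have growth rate $-\infty$.

**Step 1: upper bound.** We claim that, for all finitely additive $P,Q$,
$$\Lambda(K;P,Q)\le D_\varepsilon(Q\|P).\tag{9}$$
The proof of Theorem 2.1 needs only a finite mean, so we may assume the output is $v(Z_{s(x)})$. Both $a$ and $b$ are then continuous functions of $s\in[0,r-1]$. By uniform approximation we may assume that $s(x)$ takes finitely many values, so only finite additivity is used.

Given $U$, the mechanism is randomized response on a partition $\pi$, with some output values $y_j$. Its contribution to $\Lambda$ is
$$\frac1{A+k-1}\sum_j\{\beta_j\log y_j-\alpha_j(y_j-1)\}\le d_\pi(Q\|P),\tag{10}$$
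with equality for $y_j=\beta_j/\alpha_j$. Averaging over $U$ proves (9). The growth rate of an e-variable is at most $\Phi(K)$. Hence $G_\varepsilon\le D_\varepsilon(Q\|P)$ on the closed hulls.

**Step 2: lower bound.** Let $\mathcal K$ consist of the mechanisms satisfying $\mu\le K_x\le A\mu$ for all $x$, for some measure $\mu$ on $[1/A,A]$ of mass at most $k_\varepsilon/(A+k_\varepsilon-1)$. This is a convex set of private mechanisms. It contains every randomized response on at most $k_\varepsilon$ cells with outputs in $[1/A,A]$. By Lemma A.2, (9) and (10),
$$\sup_{K\in\mathcal K}\Lambda(K;P,Q)=D_\varepsilon(Q\|P).$$

The minimax theorem of Fan (1953) applies to a bi-affine function on two convex sets, provided one set is compact and the function is continuous in that variable. It gives
$$\sup_{K\in\mathcal K}\Phi(K)=\min_{\overline{\mathcal P}_0\times\overline{\mathcal P}_1}D_\varepsilon.$$

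For $K\in\mathcal K$, divide the output by $\zeta=\sup_{P\in\mathcal P_0}Pa$. The result is an e-variable with growth rate
$$\Phi(K)+\zeta-1-\log\zeta\ge\Phi(K).$$
Lemma A.1 replaces it by some $R_{r,v}(T)$ with $r\le k_\varepsilon$. This proves (i). It also shows that any maximizer of $\Phi$ on $\mathcal K$ has $\zeta=1$, and is thus itself an optimal e-variable.

**Step 3: limits of mechanisms.** Take $K_n\in\mathcal K$, with associated $\mu_n,a_n,b_n$. Pass to a subsequence with $\mu_n\to\mu$ weakly, and build $r,v$ from $\mu$ as in Lemma A.1. For each $x$, every weak limit point of $(K_{n,x})_n$ lies between $\mu$ and $A\mu$. Moreover $\mathbb E\log v(Z_s)$ is nondecreasing in $s$. Applying Lemma A.1 to these limit points gives two members of $\mathcal K$:

- $R_{r,v}(\liminf a_n)$, which has $b\ge\liminf b_n$ everywhere;
- $R_{r,v}(\limsup a_n)$, which has $b\ge\limsup b_n$ everywhere.

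**Step 4: existence.** Let $K_n$ be a maximizing sequence for $\Phi$, and let the probability $\lambda$ dominate one class. The pairs $(a_n,b_n)$ are uniformly bounded. By Mazur's lemma in $L^2(\lambda)^2$, we may pass to convex combinations of tails so that they converge $\lambda$-a.e. The sequence remains maximizing because $\Phi$ is concave.

If $\lambda$ dominates $\mathcal P_1$, take the first mechanism of Step 3. If it dominates $\mathcal P_0$, take the second. Use bounded convergence on the dominated class and Fatou's lemma on the other. This gives $\Lambda(K;P,Q)\ge G_\varepsilon$ for all $P\in\mathcal P_0$ and $Q\in\mathcal P_1$, so $K$ maximizes $\Phi$.

Now suppose $\lambda$ dominates both classes. Consider the pairs $(f,g)$ with $a\le f\le A$ and $-\varepsilon\le g\le b$ a.e., for some $K\in\mathcal K$. They form a bounded convex subset of $L^2(\lambda)^2$. It is closed by Step 3, hence weakly compact. Since the pairs are uniformly bounded, $Qg-Pf+1$ is weakly continuous on this set. Fan's theorem, with compactness now on this side, gives the infimum over ordinary convex hulls. This proves (ii).

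**Step 5: sharpness.** Let $P$ be uniform on $[0,1]$, and let $Q$ have density $L(x)=x+1/2$. Let $\hat L$ be the $P$-conditional mean of $L$ given the message and the public randomness. The loss in KL divergence is $\mathbb E_P[L\log L-\hat L\log\hat L]$. By Taylor's theorem, it lies between $\frac13\mathbb E_P(L-\hat L)^2$ and $\mathbb E_P(L-\hat L)^2$.

Approximating a uniform variable on a unit interval by $k$ points has mean squared error at least $1/(12k^2)$. So $k$ messages lose at least $1/(36k^2)$. Randomized response on $n=\lceil A^{1/3}\rceil$ equal cells loses at most
$$\frac1{12n^2}+\frac nA\le\frac{25}{12}A^{-2/3},$$
as one sees by predicting with the midpoint of the reported cell. Optimality therefore requires $k^2\ge A^{2/3}/75$, which proves (iii). ∎

**Proof of Corollary 2.3.** Theorem 2.2(ii) gives an optimizer for the simple pair, with value $D=D_\varepsilon(Q^*\|P^*)$. Its conditional contributions (10) are at most $D$ and average to $D$. So some partition with $k\le k_\varepsilon$ cells attains $D$, with outputs $y_1\le\dots\le y_k$ in $[1/A,A]$.

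Reassign each $x$ to the largest $j$ maximizing $L^*(x)\log y_j-y_j$, with $j=k$ if $L^*(x)=\infty$. This cannot decrease $\Lambda(K;P^*,Q^*)$. Now $j$, $a$ and $b$ are nondecreasing functions of $L^*$. The LFD property gives
$$\Phi(K)=\Lambda(K;P^*,Q^*)\ge D\ge G_\varepsilon.$$
Step 2 above shows that equality holds and that $K$ is an optimal e-variable. ∎

**Proof of Theorem 2.4.** The function $d$ is continuous and jointly convex, and vanishes only on the diagonal. Hence $p_c(q)$ is jointly convex and continuous in each variable, with $0\le p_c(q)\le q$. It is nondecreasing in $q$. The left side of (4) is convex and nonincreasing in $c$. It equals $\mathbb E_QX$ at $c=0$ and is eventually zero. So (4) has a unique solution $c>0$.

**The value.** If $P\in\overline{\mathcal P}_0$ and $c'=D_\varepsilon(Q\|P)$, then
$$m\ge\int_0^1P(X>t)\,dt\ge\int_0^1p_{c'}(Q(X>t))\,dt.$$
Thus $c'\ge c$, and $G_\varepsilon\ge c$.

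Conversely, let $F$ be a nonincreasing map carrying the uniform law on $(0,1)$ to $Q$. Let $P^\circ$ be the image of $p_c'(u)\,du$ under $F$, plus mass $1-p_c(1)$ at zero. Then $P^\circ(X>t)=p_c(Q(X>t))$, so $P^\circ$ has mean $m$.

Since $p_c'$ is nondecreasing, $P^\circ(B)\ge p_c(Q(B))$ for all $B$. In any two-cell partition, one cell also has $P^\circ(B)\le Q(B)$. So $d_\pi\le c$. As $k_\varepsilon=2$, we get $G_\varepsilon=D_\varepsilon(Q\|P^\circ)=c$.

**Finite outputs.** Let $Q$ be nonatomic. Away from zero, $P^\circ$ has density $\rho(x)=p_c'(Q(X>x))$ with respect to $Q$. The Hessian of $d$ is positive definite off the diagonal, so $p_c$ is strictly convex where it is positive. Hence the $Q$-law of $\rho$ has no atoms in $(0,\infty)$. It charges that set because $m>0$.

Suppose an optimal $K$ has finitely many output values. By (9), $P^\circ a=1$ and $K$ maximizes $\Lambda(\cdot\,;P^\circ,Q)$. Let $\mu$ be the greatest lower bound of its laws. The probabilities between $\mu$ and $A\mu$ yield a polygon of pairs $(a,b)$, and any measurable selection from them is private. So $(a(x),b(x))$ maximizes $b-\rho(x)a$ over this polygon for $Q$-a.e. $x$. For all but finitely many slopes the maximizer is a vertex. Thus $a$ takes finitely many values $Q$-a.e. on $\{\rho>0\}$.

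On the other hand, validity makes the concave envelope of $a$ at most one at $m$. So $a(x)\le1+\theta(x-m)$ for some $\theta$, and $Qa>1$ forces $\theta>0$. Since $P^\circ a=1$, equality holds $P^\circ$-a.e. This contradicts the previous paragraph. ∎

**Proof of Theorem 2.5.** The KL divergence between the transcript laws under $Q^n$ and $P^n$ is
$$\sum_{i=1}^n\mathbb E_{Q^n}\log\frac{Qq_i(\tau,\cdot)}{Pq_i(\tau,\cdot)}.$$
Consider the channel from $x$ to $\tau$ with density $q_i(\tau,x)\prod_{j\ne i}Qq_j(\tau,\cdot)$. It is $\varepsilon$-LDP, and the $i$th term is the divergence between its output laws under $Q$ and $P$. Applying (9) to their likelihood ratio bounds this term by $D_\varepsilon(Q\|P)$.

So every e-variable has growth rate at most $n\inf_{\mathcal P_0\times\mathcal P_1}D_\varepsilon$. In each of the three settings, this infimum was shown to equal $G_\varepsilon$. By independence, the product is valid and attains the bound. ∎

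### A.2 Omitted proofs from Section 3

Assume $G>0$, and fix $0<g<G$. Choose an e-variable $E$ in $\mathcal C$, with mechanism $K$ and growth rate above $g$. Every construction below feeds $K$ an artificial input that depends only on the unconstrained optimum, and then transforms the output.

**Proof of Theorem 3.1(i).** By truncating and shrinking toward one, we may assume that $a,b$ are bounded, $P^*a\le1$ and $Q^*b\ge g$. Fix $\eta>0$ and let $J=\lceil a(X)/\eta\rceil$. For each possible value $j$, put
$$u_j=\sup\{b(x):a(x)\le j\eta\},$$
which is nondecreasing in $j$. Choose $x_j$ with $a(x_j)\le j\eta$ and $b(x_j)\ge u_j-\eta$.

Let $J'$ have the same $P^*$-law as $J$, with the events $\{J'\ge j\}$ given by nested most powerful tests based on $L^*$. The Neyman–Pearson lemma gives $Q^*(J'\ge j)\ge Q^*(J\ge j)$.

Feed $x_{J'}$ to $K$. By the LFD property, the mean under every null is at most $\eta\,\mathbb E_{P^*}J\le1+\eta$. The expected logarithm under every alternative is at least $\mathbb E_{Q^*}u_J-\eta\ge g-\eta$. Divide the output by $1+\eta$, and let $\eta\to0$ and $g\to G$. ∎

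**Proof of Theorem 3.1(ii).** By truncation, assume $E$ is bounded.

**Step 1: retaining large values.** Let $\chi(y)=y/\log(e+y)$. This function is concave, because its second derivative has the sign of $2y-(2e+y)\log(e+y)<0$. We claim that
$$G^{\rm post}\ge\mathbb E_Q\log\big(1+\lambda^2\chi(E)\big)-3\lambda\qquad(0<\lambda\le1).\tag{11}$$

Put $F=\lambda^2\chi(E)$, and let $\tilde a,\tilde b$ be the conditional means of $F$ and $\log(1+F)$. Jensen's inequality gives $\tilde a\le\lambda^2\chi(a)$ and $0\le\tilde b\le\log(1+a)$. Hence
$$\tilde a\tilde b\le\lambda^2a.$$

Some input has $a\le1$, and so $\tilde a\le\lambda$. For each integer $j\ge0$, choose $x_j$ maximizing $\tilde b$ to within $\eta$ subject to $\tilde a\le\lambda(j+1)$. Feed $K$ the input $x_J$, where $J=\min(\lfloor E^*\rfloor,j_0)$ and the integer $j_0$ satisfies $\lambda j_0\ge\sup\tilde a$. The null mean of $F$ is now at most $2\lambda$, so $(1+F)/(1+2\lambda)$ is an e-variable.

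If $\tilde a(X)\le\lambda E^*$, then $\tilde b(x_J)\ge\tilde b(X)-\eta$. Otherwise $\tilde b(X)\le\lambda a(X)/E^*$. In both cases, $Q$-a.s.,
$$\tilde b(x_J)\ge\tilde b(X)-\eta-\lambda a(X)/E^*.$$
Since $a$ is an e-variable, taking expectations and using (1) proves (11).

Take $\lambda=1$ and $W=\log(1+E)$. Then $\log(1+\chi(E))\ge W-\log(1+W)$. The right side is convex and increasing in $W\ge0$, and $\mathbb E_QW\ge g$. Therefore
$$G^{\rm post}\ge g-\log(1+g)-3.$$

It remains to prove $G^{\rm post}\ge cg^2$ when $g\le1$.

**Step 2: reduction to moderate values.** Take $\lambda=g/24$ and $\Gamma=4/\lambda^4$. Since $\chi(y)\ge\sqrt y/2$ for $y\ge1$,
$$\log(1+\lambda^2\chi(y))\ge\tfrac12\log^+(y/\Gamma).$$
If $\mathbb E_Q\log^+(E/\Gamma)\ge g/2$, then (11) gives $G^{\rm post}\ge g/8$. Otherwise replace $E$ by $\min(E,\Gamma)$, whose growth rate is at least $g/2$. From now on $K$ and $a$ refer to this e-variable.

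Put $z=1/E^*$ and $d\nu=z\,dQ$. By (1), $|\nu|\le1$. Let $a_0=\inf a\le1$. Applying (1) to the e-variable $(a-a_0+t)/(1-a_0+t)$ and letting $t\downarrow0$ gives $\nu(a-a_0)\le1-a_0$. Choose $x_0$ with $a(x_0)\le a_0+g/4$. Then the probability
$$\tilde P=\nu+(1-|\nu|)\delta_{x_0}$$
satisfies $\tilde Pa\le1+g/4$.

Let $M_1=KQ$ and $M_0=K\tilde P$ have densities $m_1,m_0$. Define
$$\Delta(M_1,M_0)=\int\frac{(m_1-m_0)^2}{m_1+m_0},\qquad H_\gamma=\int(m_1-\gamma m_0)^+.$$
For $y\le8$, the quantity $m_1\log y-m_0(y-1)$ is at most $9(m_1-m_0)^2/(m_1+m_0)$. Indeed, it is at most $(m_1-m_0)^2/m_0$ when $m_1\le8m_0$, and at most $m_1\log8$ otherwise. Its derivative in $y$ is $m_1/y-m_0$. Consequently,
$$\frac g4\le\int\log y\,dM_1-\int(y-1)\,dM_0\le9\Delta(M_1,M_0)+\int_8^\Gamma H_\gamma\frac{d\gamma}\gamma.\tag{12}$$

**Step 3: a construction with two inputs.** Fix $\gamma\ge3$ and inputs $x_1,x_2$. Feed $x_1$ with probability $\min(E^*,\gamma)/\gamma$, and $x_2$ otherwise. The output has law $N_\theta=\theta K_{x_1}+(1-\theta)K_{x_2}$. Under every null, $\theta\le\theta_0=1/\gamma$. Under $Q$, $\theta=\theta_1=(1+\xi)/\gamma$, where
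$$\xi=Q\big[\min(1/z,\gamma)-2+z\big]+1-|\nu|.$$
The integrand is at least $(1-z)^2/(1+z)$ everywhere, and at least $\gamma-2$ on $\{E^*>\gamma\}$. Since $\Delta$ is subadditive in its pair of arguments,
$$\xi\ge\Delta(Q,\tilde P),\qquad\xi\ge(\gamma-2)\,Q(E^*>\gamma).\tag{13}$$

The $N_\theta$-mean of $dN_{\theta_1}/dN_{\theta_0}$ is affine in $\theta$. It equals one at $\theta_0$ and is at least one at $\theta_1\ge\theta_0$. So this ratio is an e-variable, and
$$G^{\rm post}\ge\mathrm{KL}(N_{\theta_1}\|N_{\theta_0})\ge\tfrac12\Delta(N_{\theta_1},N_{\theta_0}).\tag{14}$$

**Step 4: the case $\Delta(M_1,M_0)\ge g/72$.** Let $\kappa=\sup_{x,x'}\Delta(K_x,K_{x'})$. We need the bound
$$\Delta(M_1,M_0)\le\kappa\,\Delta(Q,\tilde P),\tag{15}$$
a variant of the two-input reduction of Ordentlich and Polyanskiy (2022).

To prove it, draw $X$ from $(Q+\tilde P)/2$. Put $f=d(Q-\tilde P)/d(Q+\tilde P)$, $\omega(E)=\mathbb E[f(X)\mid E]$ and $u(x)=K_x\omega$. The two divergences in (15) are $2\mathbb E\omega^2$ and $2\mathbb Ef^2$. By Cauchy–Schwarz,
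$$(u(x)-u(x'))^2\le\kappa(K_x\omega^2+K_{x'}\omega^2),$$
so $\operatorname{Var}u\le\kappa\,\mathbb E\omega^2$. Since $\mathbb Ef=0$,
$$(\mathbb E\omega^2)^2=(\mathbb E[fu])^2\le\mathbb Ef^2\operatorname{Var}u,$$
and (15) follows.

The right side of (14) is at least $(\theta_1-\theta_0)^2\Delta(K_{x_1},K_{x_2})/4$. Take $\gamma=3$ and optimize over the two inputs. By (13), (15) and data processing,
$$G^{\rm post}\ge\frac{\kappa\,\Delta(Q,\tilde P)^2}{36}\ge\frac{\Delta(M_1,M_0)^2}{36}\ge cg^2.$$

**Step 5: the remaining case.** Now the last integral in (12) exceeds $g/8$. Since $\int_8^\infty\gamma^{-5/4}d\gamma<4$, some $\gamma\in[8,\Gamma]$ has
$$p:=H_\gamma\ge g\gamma^{-1/4}/32.$$
Let $S=\{m_1>\gamma m_0\}$, $u(x)=K_x(S)$ and $\bar u=\sup u$. Then
$$p=Qu-\gamma\tilde Pu\le Q[u(1-\gamma z)]\le\bar u\,Q(E^*>\gamma).$$
Also $\tilde Pu<\bar u/\gamma$. So we can choose $x_2$ with $u(x_2)\le\bar u/\gamma$, and $x_1$ with $u(x_1)-u(x_2)\ge\bar u/2$.

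Then $N_{\theta_0}(S)\le2/\gamma$, and (13) gives $N_{\theta_1}(S)-N_{\theta_0}(S)\ge p/3$. By (14) and data processing,
$$G^{\rm post}\ge\frac{(p/3)^2}{2(4/\gamma+p/3)}\ge c'\min(p^2\gamma,\ p).$$
Finally, $p^2\gamma\ge g^2/1024$ and $p\ge g\Gamma^{-1/4}/32=g^2/(768\sqrt2)$. Thus $G^{\rm post}\ge cg^2$ in every case. Taking the supremum over admissible $g$ in the two bounds completes the proof. ∎

## Appendix B. Counterexamples with no LFD

**Proof of Theorem 3.2.** In each example, $X=(X_1,X_2)\in S\times\{0,1\}$ with $S$ finite. We choose positive distributions $P_S,Q_S$ on $S$ and put $L=Q_S/P_S$.

In (i) and (ii), the alternative is $Q=Q_S\otimes\mathrm{Ber}(\theta)$. The null consists of $P_S\otimes\mathrm{Ber}(\theta)$ and some laws $P'\otimes\delta_0$ with $P'L\le1$. Then $L(X_1)$ is an e-variable and is the likelihood ratio against a member of the null. It is therefore the numeraire, and it is unique because $Q$ has full support. Its post-processings cannot see $X_2$.

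**(i)** Take $S=\{+,-,*\}$, $\theta=1/2$ and small $\eta>0$. Let
$$P_S=\Big(\tfrac{1-2\eta^2}2,\ \tfrac{1-2\eta^2}2,\ 2\eta^2\Big),\qquad Q_S=\Big(\tfrac{(1-\eta^2)(1+\eta)}2,\ \tfrac{(1-\eta^2)(1-\eta)}2,\ \eta^2\Big).$$
Then $L(*)=1/2$ and $Q_SL=1+\frac32\eta^2+O(\eta^4)$. So $P'=(1-4\eta^2)Q_S+4\eta^2\delta_*$ has $P'L\le1$.

For any private mechanism on $S$, the output laws under $Q_S$ and $P'$ have likelihood ratio $1+O(\eta^2)$ uniformly. Their KL divergence is $O(\eta^4)$, and so $G^{\rm post}=O(\eta^4)$.

On the other hand, let $\phi=\frac12(\mathbf 1\{X_1=+\}+X_2)$. Its mean under $Q$ exceeds both null means by at least $\eta/5$. Apply randomized response to a $\mathrm{Ber}(\phi)$ bit, and use the likelihood ratio against the nearer null. Pinsker's inequality gives $G\ge c_\varepsilon\eta^2$. Also $G\le\log Q_SL=O(\eta^2)$. This proves (i).

**(ii)** Take a large integer $n$, and let $J=\lfloor\log n\rfloor$, $\theta=1-1/n$ and $S=\{0,\dots,J,*\}$. Let $Q_S$ put mass $1/n$ on each of $1,\dots,J,*$, and the rest on $0$. Let $P_S(j)=e^{j-n}Q_S(j)$ for $0\le j\le J$, with the rest on $*$. Then $P_S(*)\ge1-3e^{-n}$ and $L(*)\le1/2$.

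For each $0\le j\le J$, include the law $P'_j$ with mass $e^{j-n}/2$ at $j$ and the rest at $*$. It satisfies $P_j'L\le1$.

The event $\{X_1\ne *,\ X_2=1\}$ has $Q$-probability at least $1-2/n$ and null probability at most $3e^{-n}$. Output $e^n/6$ on it and $1/2$ elsewhere. This gives $G\ge n-O(1)$, while $L\le e^n$ gives $G\le n$.

Now take a valid two-valued post-processing. Its smaller value is at most one. Write its larger value as $2e^{n-t}$, and let $\phi_j$ be the probability of that value when $X_1=j$. Validity under $P_j'$ gives $\phi_j\le e^{t-j}$. The growth rate is at most
$$Q_S\phi\cdot(n-t+\log2)^+.\tag{16}$$

- If $t\ge J$, then (16) is at most $n-J+\log2$.
- If $0\le t<J$, summing $1-e^{t-j}$ over $t<j\le J$ gives $Q_S\phi\le1-(J-t-2)/n$. So (16) is at most $n-J+O(1)$.
- If $t<0$, validity under $P_S$ also gives $\phi_*\le e^t$, and hence $Q_S\phi\le e^t(1-(J-2)/n)$. Since $e^t(n-t+\log2)$ increases on $t\le0$, the bound for $t=0$ applies.

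Thus $G^{\rm post}\le n-\log n+O(1)=G-\log G+O(1)$.

**(iii)** Take $S=\{+,-,*\}$. Let $P_S$ give mass $e^{-2/\eta}$ to $*$ and split the rest equally. Let $Q_S$ give mass $e^{-1/\eta}$ to $*$ and split the rest in the ratio $3:1$. Put $Q'=(1-\eta)P_S+\eta\delta_*$. The null is $P_S\otimes\mathrm{Ber}(1/2)$, and the alternative is
$$\{Q_S\otimes\mathrm{Ber}(1/2),\ \ Q'\otimes\delta_1\}.$$

As $\eta\to0$, we have $Q'\log L\to1+\frac12\log\frac34>0.8$, while $Q_S\log L\to\frac34\log3-\log2<0.2$. So $L(X_1)$, the unique optimum against the first alternative, is also the unique GROW e-variable.

For any private post-processing, the output laws under $Q'$ and $P_S$ have likelihood ratio $1+O(\eta)$. Hence $G^{\rm post}=O(\eta^2)$. The statistic $\phi$ from (i) has limiting mean $1/2$ under the null, and $5/8$ and $3/4$ under the two alternatives. Randomized response on a $\mathrm{Ber}(\phi)$ bit therefore keeps $G$ bounded away from zero. ∎
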